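# A Super-Cubic Lower Bound for Learning Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a simulator, a discounted Markov decision process with $S$ states, $A$ actions and effective horizon $H=1/(1-\gamma)$ can be solved to accuracy $\varepsilon$ from $\tilde O(SAH^3/\varepsilon^2)$ samples. For zero-sum Markov games with $A$ and $B$ actions, the corresponding lower bound is $\Omega(S(A+B)H^3/\varepsilon^2)$, and it has been open whether any algorithm attains it. We show that none does, even up to polylogarithmic factors. When $S,A,B\ge H$ and $\varepsilon\le 1$, every learner needs $\Omega(S(A+B)H^{3.003}/\varepsilon^2)$ samples to find either the value or an approximate equilibrium. The bound allows adaptive sampling, known rewards and unlimited computation. The proof nests a search puzzle of constant size to depth proportional to $\log H$.

## 1 Introduction

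The cost of learning a tabular Markov decision process (MDP) from a simulator is well understood. Up to logarithms it is $SAH^3/\varepsilon^2$ samples [2, 12], and the same rate holds in turn-based zero-sum games [16]. Simultaneous moves might seem to be more expensive, since each state has $AB$ joint actions. But a matrix game can be solved from about $(A+B)/\varepsilon^2$ noisy entries, by letting two no-regret learners decide where to look [7]. Together these facts suggest the rate $S(A+B)H^3/\varepsilon^2$ for discounted zero-sum Markov games, and Zhang et al. [18] proved a lower bound of this order.

However, known algorithms achieve only one half of this rate at a time. Estimating the whole model takes $\tilde O(SABH^3/\varepsilon^2)$ samples [18], which is cubic in the horizon but multiplies the action counts. Backward induction with no-regret learners takes $\tilde O(S(A+B)H^4/\varepsilon^2)$ samples [11], which adds the action counts but costs another factor of $H$.

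We prove that the two halves cannot be combined. For $S\ge H$, $\max\{A,B\}\ge H$ and $\varepsilon\le1$, every learner needs
$$
\Omega\!\left(\frac{S(A+B)H^3}{\varepsilon^2}\cdot\min\big\{H^{0.003},\ \min\{A,B\}^{0.03}\big\}\right)
$$
samples. So a learner whose cost is linear in $A+B$ must be polynomially worse than cubic in $H$. We have not optimized the exponents, and we do not determine the exact minimax rate. What the result settles is that the rate inherited from MDPs is unattainable.

The extra cost comes from not knowing where to sample. In our games the minimizer has several options at each state. Checking one option requires a search through all of the maximizer's actions. Only one option per state has to be checked to verify a solution, but which one depends on the values of other states. In an acyclic game, backward induction identifies it. We construct a small cyclic puzzle in which every learner must check slightly more than one option per state on average.

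We then replace each check by a fresh copy of the puzzle, played on the same states for smaller stakes. Each level of nesting multiplies the number of checks per state by a constant greater than one. It also multiplies the range of the values by a constant, so a horizon of $H$ leaves room for $\Theta(\log H)$ levels.

## 2 Related work

For MDPs, Azar et al. [2] established the cubic rate and Li et al. [12] extended it to all accuracies. Zurek and Chen [19] recently determined the complexity of non-adaptive sampling up to constants. Sidford et al. [16] obtained the cubic rate for turn-based games. We borrow from [2] the device of hiding information in a slightly altered termination probability.

Closest to our question is the work of Zhang et al. [18]. Besides the two bounds quoted above, they show that the product $AB$ is necessary for learners that must collect their samples before seeing the rewards. For unrestricted learners they leave a gap between $A+B$ and $AB$. To our knowledge, their $S(A+B)H^3/\varepsilon^2$ is the best previous lower bound in that setting, up to logarithms.

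Additive dependence on the action counts was achieved in episodic games by V-learning [3, 10]. Li et al. [11] reached $\tilde O(S(A+B)H^4/\varepsilon^2)$ with a simulator, and truncating the horizon carries their bound over to discounted games with nonstationary output policies. Their rate is optimal when every step has its own transition kernel, because there are then $SH$ states to learn. That argument does not apply to a single kernel. In the offline setting, Yan et al. [17] obtain cubic dependence on $H$ together with the factor $A+B$, provided the data cover all unilateral deviations from an equilibrium. Our result shows that collecting such data has an additional cost.

Several of our tools have precedents elsewhere. Amplifying a query lower bound by recursive composition goes back at least to Saks and Wigderson [13], and nested search appears in the lower bound for Tarski fixed points of Etessami et al. [6]. Our certificates are potentials of the kind used for mean-payoff games [8], whose connection with systems of min-max inequalities is described in [1]. The reduction from noisy samples to exact queries is related to the noisy-oracle simulations of Ben-David and Blais [4]. Equilibria of normal-form games have their own literature on query lower bounds [5], as do Brouwer fixed points [9]. All the lemmas we need are proved below.

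## 3 Preliminaries

A zero-sum Markov game has $S$ states, $A$ actions for the maximizer, $B$ actions for the minimizer, rewards $r(s,a,b)\in[0,1]$, a transition kernel $P(\cdot\mid s,a,b)$ and a discount factor $\gamma$. We write $H=1/(1-\gamma)$. For policies $\mu$ and $\nu$, which may be randomized and history dependent, $V^{\mu,\nu}(s)$ is the expected discounted reward from $s$. By Shapley's theorem [15], there are a value function $V^*$ and stationary policies $\mu^*,\nu^*$ with $V^{\mu,\nu^*}\le V^*\le V^{\mu^*,\nu}$ for all $\mu,\nu$. A pair of policies is an *$\varepsilon$-equilibrium* if, from every state, neither player can gain more than $\varepsilon$ by deviating.

We bound values with the usual *comparison principle*. Suppose that a stationary policy of the maximizer keeps play inside some set of states. Suppose also that a function $V$ on that set satisfies $r+\gamma PV\ge V$ under this policy, for every action of the minimizer. Iterating the inequality gives $V^*\ge V$ on the set. The symmetric statement holds for the minimizer.

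A *learner* knows everything except $P$. It adaptively chooses triples $(s,a,b)$, receives independent samples from $P(\cdot\mid s,a,b)$, and eventually stops. We call it *$\varepsilon$-correct* if, on every game of the given dimensions and with probability at least $2/3$, it outputs either an $\varepsilon$-equilibrium or a vector $\hat V$ with $\|\hat V-V^*\|_\infty\le\varepsilon$.

Two constants appear throughout:
$$
M=1200,\qquad g=\frac{41}{40}\cdot\frac{598}{600}=1.02158\ldots
$$
Note that $g>M^{0.003}=1.02149\ldots$ and $g>2^{0.03}=1.02101\ld!$

## 4 A lower bound from nested puzzles

We reach the main theorem through six lemmas. The first two analyze a puzzle of constant size. The next two nest it to obtain a hard query problem. The last two turn that problem into a Markov game.

### 4.1 The puzzle

There are three *sites*, $\{1,2,3\}$. An *arm* is an ordered pair $(u,v)$ of distinct sites. A *letter* is a triple $e=(u,v,i)$, where $(u,v)$ is an arm and $i\in\{1,\dots,100\}$. Let $E$ be the set of all $600$ letters. The letter $e$ has two *options*, $0$ and $1$, which point to the sites $e[0]=u$ and $e[1]=v$. It gives the sites the weights
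$$
w_e(u)=0,\qquad w_e(v)=i,\qquad w_e(\text{third site})=101 .
$$
In the eventual game, the minimizer picks an option $k$ at the current letter $e$. The maximizer then picks the next letter $e'$ and receives the *bonus*
$$
\rho_1(e,k,e')=6\big(w_e(e[k])-w_{e'}(e[k])\big)-1\quad\text{if }e'\ne e,\qquad \rho_1(e,k,e)=0 .
$$

A *key* consists of an ordering $(x,y,z)$ of the sites and an integer $j\in\{1,\dots,100\}$. It defines prices
$$
c(x)=0,\qquad c(y)=j,\qquad c(z)=101 .
$$
The *cost* of site $p$ to letter $e$ is $C_e(p)=c(p)+w_e(p)$, and we set $\phi(e)=\min_pC_e(p)\in[0,101]$. The *label* $\lambda(e)$ is the option pointing to the cheaper of $e[0]$ and $e[1]$, with ties going to option $1$. Exactly two letters are tied:
$$
e_y=(y,x,j),\qquad e_z=(z,y,101-j).
$$
We call them the *pins*.

The first lemma says that following the labels keeps the maximizer's total bonus bounded. It also says that the bonus can be made to grow if the minimizer must avoid option $0$ at the pins and the label at any one other letter.

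**Lemma 1.** *Fix a key.*

*(a) For all $e\neq e'$, we have $\rho_1(e,\lambda(e),e')+6\phi(e')\le 6\phi(e)-1$.*

*(b) Let $e^*$ be a letter other than a pin, and put $\kappa(e^*)=\lambda(e^*)$ and $\kappa(e_y)=\kappa(e_z)=0$. There are a nonempty set $T_1\subseteq\{e^*,e_y,e_z\}$ and a function $\psi:T_1\to[0,610]$ such that every $e\in T_1$ has some $e'\in T_1\setminus\{e\}$ with*
$$
\rho_1(e,1-\kappa(e),e')+\psi(e')\ge\psi(e)+1 .
$$

*Proof.* Define the *gap* $\Delta_e(p)=C_e(p)-\phi(e)$, a nonnegative integer. For $e\ne e'$ and $p=e[k]$,
$$
\rho_1(e,k,e')+6\phi(e')-6\phi(e)=6\big(\Delta_e(p)-\Delta_{e'}(p)\big)-1. \tag{1}
$$
The third site of a letter $(u,v,i)$ costs at least $101\ge C_e(u)$. So the site that the label points to has gap zero, and (a) follows from (1).

For (b) we use four facts.

- All three sites cost $101$ to $e_z$, so all its gaps are zero. Its option $1$ points to $y$.
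- The pin $e_y$ has gap zero at $x$ and at $y$. Its option $1$ points to $x$.
- The letter $e^*$ has gap at least $1$ at the site $e^*[1-\lambda(e^*)]$, because it is not tied.
- The letter $e^*$ has gap zero at $x$ or at $y$, because $C_{e^*}(x)\le101\le C_{e^*}(z)$.

If $\Delta_{e^*}(y)=0$, take the cycle $e^*\to e_z\to e^*$. Otherwise take $e^*\to e_z\to e_y\to e^*$. With $k=1-\kappa(e)$, the right side of (1) is at least $5$ on the first step of the cycle and equals $-1$ on every other step. Let $T_1$ be the set of letters on the cycle. The claim then holds with
$$
\psi(e_z)=6\phi(e_z),\qquad \psi(e_y)=6\phi(e_y)+2,\qquad \psi(e^*)=6\phi(e^*)+4. \qquad\square
$$

Next we show that the labels cannot be followed without some waste when the key is hidden. Fix an integer $D\ge1$ and give each of the $1200$ pairs $(e,k)$ a *box* of $D$ items. Draw a uniformly random key. In each of the two boxes $(e_y,0)$ and $(e_z,0)$, independently mark one uniformly random item.

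A *searcher* adaptively opens distinct items, learns only whether each is marked, and stops when it likes. An opened item is *useful* if its box is $(e,\lambda(e))$ for a letter $e$ other than a pin. It is *wasted* if it is not useful and its box is neither $(e_y,0)$ nor $(e_z,0)$.

**Lemma 2.** *Every searcher has $\mathbb E[\#\text{wasted}]\ge\frac1{40}\,\mathbb E[\#\text{useful}]$.*

*Proof.* We may assume that the searcher is deterministic. Its *default sequence* is the list of items it opens if it never sees a mark. This sequence does not depend on the key, and the searcher follows it until the first mark. We measure all counts in units of $100D$ items. In these units the useful count is at most $6$.

Call two distinct arms adjacent if they have the same first site or the same second site. This makes the arms a cycle of length six. The arm $(z,x)$ is uniform on the cycle, and the pins lie on its two neighbors. Given $(z,x)$, the mark on each neighbor is uniform among the $100D$ option-$0$ items of that arm.

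Consider a prefix of the default sequence. Let $f_a\in[0,1]$ be its count of option-$0$ items on arm $a$, let $t=\sum_af_a$, and let $t'$ be its count of option-$1$ items. By a union bound, the prefix contains a mark with probability at most $t/3$.

Every letter on the arm $(z,x)$ has label $1$ and is not a pin. So an option-$0$ item on arm $a$ is opened and wasted with probability at least $\frac16(1-f_{a'}-f_{a''})$. Here $a'$ and $a''$ are the neighbors of $a$, and the counts are taken just before that item. Opening the item increases $\sum_{a\sim a'}f_af_{a'}$, the sum over edges of the cycle, by $(f_{a'}+f_{a''})/(100D)$. The option-$0$ items of the prefix therefore contribute an expected waste of at least
$$
\frac16\Big(t-\sum_{a\sim a'}f_af_{a'}\Big)\ge\frac16\Big(t-\frac{t^2}{4}\Big).
$$
The last step holds because the cycle is bipartite, so the sum is at most the product of the totals on its two sides.

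An opened option-$1$ item on arm $(u,v)$ is wasted whenever $c(u)<c(v)$, an event of probability $1/2$. So each such item of the prefix is opened and wasted with probability at least $1/2-t/3$. Altogether, every prefix with $t\le1.4$ gives
$$
\mathbb E[\#\text{wasted}]\ge\frac16\Big(t-\frac{t^2}4\Big)+\frac{t'}{30}. \tag{2}
$$

If some prefix has $t=1.4$, the right side of (2) is at least $0.91/6>6/40$, and we are done. Otherwise, since $t$ grows in steps of $1/(100D)$, the whole default sequence has $t<1.4$. In that case the useful count is at most $t+t'$ if no mark is found, and at most $6$ if one is. Its expectation is thus at most $3t+t'$. The right side of (2) is at least $t/12+t'/30\ge(3t+t')/40$. $\square$

### 4.2 Nesting the puzzle

At depth $d$, letters are replaced by *words* $\sigma\in E^d$, and options by strings $k\in\{0,1\}^d$. We call each of the $M^d$ pairs $(\sigma,k)$ an *entry*. The bonus is $\rho_d(\sigma,k,\sigma)=0$ and, for $\sigma'\ne\sigma$,
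$$
\rho_d(\sigma,k,\sigma')=M^{d-\ell}\rho_1(\sigma_\ell,k_\ell,\sigma'_\ell),
$$
where $\ell$ is the first position at which the words differ. Since $|\rho_1|\le607$, we have $|\rho_d|\le M^d$.

The unknown part of the game will be a set $N$ of *blocked* entries, which the minimizer wants to avoid. Two kinds of sets matter.

- $N$ is *safe* if there are $\lambda_N:E^d\to\{0,1\}^d$ and $\Phi:E^d\to[0,M^d-1]$ such that, for all $\sigma$ and $\sigma'$,
$$
(\sigma,\lambda_N(\sigma))\notin N\quad\text{and}\quad\rho_d(\sigma,\lambda_N(\sigma),\sigma')+\Phi(\sigma')\le\Phi(\sigma). \tag{3}
$$

- $N$ is *trapping* if there are a nonempty $T\subseteq E^d$, a map $\kappa_N:T\to\{0,1\}^d$ and $\Psi:T\to[0,M^d-1]$ with the following property. For each $\sigma\in T$ we have $(\sigma,\kappa_N(\sigma))\in N$, and for each $k\ne\kappa_N(\sigma)$ some $\sigma'\in T$ satisfies
$$
\rho_d(\sigma,k,\sigma')+\Psi(\sigma')\ge\Psi(\sigma)+1. \tag{4}
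$$

We now define a random blocked set $N$, together with a set $\Sigma$ of *critical* entries. At depth $0$ there is a single entry, which is critical and not blocked.

At depth $d\ge1$, the first letter and first option divide the entries into $1200$ *blocks* $(e,k)$. Each block is a copy of the set of entries of depth $d-1$. In every block $p$, draw an independent pair $(N_p,\Sigma_p)$ of depth $d-1$. Draw an independent uniform key. Then draw $\xi_y$ uniformly from $\Sigma_{(e_y,0)}$ and $\xi_z$ uniformly from $\Sigma_{(e_z,0)}$, independently. Set
$$
N=\{\xi_y,\xi_z\}\cup\bigcup_pN_p,\qquad \Sigma=\bigcup_{e\notin\{e_y,e_z\}}\Sigma_{(e,\lambda(e))}.
$$
Thus $|\Sigma|=598^d$. Induction with Lemma 1 shows that $N$ is safe, but stops being safe if any critical entry is added. The proof is in Appendix A.

**Lemma 3.** *The set $N$ is always safe, and $N\cup\{\xi\}$ is trapping for every $\xi\in\Sigma$.*

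A *query algorithm* adaptively asks whether entries belong to its input set, and may use randomness. The waste from Lemma 2 compounds across levels, which makes critical entries expensive to reach.

**Lemma 4.** *Let $Q$ be the set of entries that a query algorithm asks about on the random input $N$. Then*
$$
\mathbb E|Q\setminus N|\ge(41/40)^d\;\mathbb E|Q\cap\Sigma|. \tag{5}
$$
*If the algorithm tells safe inputs from trapping ones with probability at least $2/3$, then $\mathbb E|Q\setminus N|\ge(600g)^d/3$.*

*Proof.* For $d=0$, (5) is an equality. Let $d\ge1$, and let $Q_p$ be the part of $Q$ in block $p$. Condition on the top-level key, and take a block $p$ other than $(e_y,0)$ and $(e_z,0)$. The input in this block is $N_p$, and $(N_p,\Sigma_p)$ is independent of the rest of the input. Treating the rest as internal randomness, the induction hypothesis gives
$$
\mathbb E\big[\,|Q_p\setminus N_p|\ \big|\ \text{key}\big]\ge(41/40)^{d-1}\,\mathbb E\big[\,|Q_p\cap\Sigma_p|\ \big|\ \text{key}\big].
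$$
Regard the sets $\Sigma_p$ as boxes of size $D=598^{d-1}$, with marks $\xi_y$ and $\xi_z$. Summing over these blocks and averaging over the key yields
$$
\mathbb E|Q\setminus N|\ge(41/40)^{d-1}\,\mathbb E[\#\text{useful}+\#\text{wasted}],\qquad \#\text{useful}=|Q\cap\Sigma|.
$$
Now condition instead on all the pairs $(N_p,\Sigma_p)$. The key remains uniform, and the answer to each query is determined by whether the entry is marked. So the algorithm can be run by a searcher, and Lemma 2 gives (5).

For the second claim, draw $\xi$ uniformly from $\Sigma$. Run the algorithm on $N$ and on $N\cup\{\xi\}$ with the same internal randomness. The runs agree unless $\xi\in Q$. By Lemma 3, they must disagree with probability at least $1/3$. Hence $\mathbb E|Q\cap\Sigma|\ge598^d/3$, and we apply (5). $\square$

### 4.3 The Markov game

Assume for now that
$$
H\ge1000,\qquad 0<\varepsilon\le1,\qquad A\ge H,\qquad M^d\le H/200,\qquad 2^d\le B. \tag{6}
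$$
Define
$$
q=1-\gamma,\qquad\beta=\gamma^2,\qquad W=\frac1{2(1-\beta)},\qquad\delta=\frac{100\varepsilon}H,\qquad\alpha=\frac{\delta}{\gamma W}.
$$
Since $1-\beta\le2/H$, we have $W\ge H/4$ and $\alpha\le401\varepsilon/H^2<q$.

Given a set $N$ of entries, we build a game $\mathcal G(N)$. It has an absorbing *sink* with reward $0$. In every other state, the joint action determines a *successor* and a *bonus*. The reward is $\frac12+\delta\cdot\text{bonus}$. Play moves to the sink with probability $q$, and to the successor otherwise. The other states are as follows.

- **Selectors** $[\sigma,\iota]$, for $\sigma\in E^d$ and $\iota\in\{1,\dots,2^d\}$. The minimizer picks $k\in\{0,1\}^d$. The successor is $\langle\sigma,k\rangle$ and the bonus is $0$.
- **Responses** $\langle\sigma,k\rangle$, one for each entry. The maximizer picks any selector $[\sigma',\iota']$ as the successor. The bonus is $\rho_d(\sigma,k,\sigma')$.
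- **The exit** $s_1$. It is its own successor, with bonus $(1-\beta)H/20$.
- **The start** $s_0$. The maximizer picks $s_1$ or any selector as the successor. The bonus is $0$.

Where a player has more actions than choices, the surplus actions repeat existing choices. There are $2M^d+3$ states. By (6), both players have enough actions and all rewards lie in $[0,1]$.

The set $N$ enters through one modification. Each entry $(\sigma,k)$ has $G=2^dA$ *cells* $(\iota,a)$. A cell stands for the choice of $k$ by the minimizer and of action $a$ by the maximizer at $[\sigma,\iota]$. For each entry in $N$, we independently choose one uniformly random cell to be *special*. In a special cell, the probability of moving to the sink is $q-\alpha$ instead of $q$.

Solving this game reveals whether $N$ is safe or trapping.

**Lemma 5.** *Suppose that $N$ is safe or trapping. Wherever the special cells are, the case can be identified from an $\varepsilon$-accurate estimate of $V^*(s_0)$. It can also be identified from the maximizer's first move at $s_0$ in any $\varepsilon$-equilibrium.*

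*Proof.* Consider a function $V$ that equals $0$ at the sink and $W+\delta X$ elsewhere. For a joint action with successor $s'$, direct substitution gives
$$
r+\gamma PV=W+\delta\Big(\text{bonus}+\beta X(s')+\mathbf 1\{\text{special}\}\big(1+\gamma\alpha X(s')\big)\Big). \tag{7}
$$
In particular, $V^*(s_1)=W+\delta H/20=W+5\varepsilon$.

Suppose that $N$ is safe. Let the minimizer play $\lambda_N(\sigma)$ at every selector $[\sigma,\iota]$, so that no special cell is used. Put $X=\Phi(\sigma)\ge0$ at $[\sigma,\iota]$ and at $\langle\sigma,\lambda_N(\sigma)\rangle$. By (3) and (7), we have $r+\gamma PV\le V$ at these states for every action of the maximizer. By the comparison principle, every selector has value at most $W+\delta M^d\le W+\varepsilon/2$.

Suppose that $N$ is trapping. For $\sigma\in T$, let $(\iota_\sigma,a_\sigma)$ be the special cell of $(\sigma,\kappa_N(\sigma))$, and let $X_\sigma=\Psi(\sigma)+H/10$. Define $X$ and a policy for the maximizer as follows.

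| State, for $\sigma\in T$ | $X$ | Maximizer's move |
|---|---|---|
| $[\sigma,\iota_\sigma]$ | $X_\sigma$ | play $a_\sigma$ |
| $\langle\sigma,\kappa_N(\sigma)\rangle$ | $X_\sigma-\frac14$ | go to $[\sigma,\iota_\sigma]$ |
| $\langle\sigma,k\rangle$ with $k\ne\kappa_N(\sigma)$ | $X_\sigma+\frac12$ | go to $[\sigma',\iota_{\sigma'}]$, with $\sigma'$ from (4) |

This policy keeps play among these states and the sink. All the listed values of $X$ lie in $[0,H/8]$, so $\beta X\ge X-\frac14$. The expression multiplying $\delta$ in (7) is therefore at least

- $X_\sigma-\frac12+1$ at the selector, if the minimizer plays $\kappa_N(\sigma)$;
- $X_\sigma+\frac14$ at the selector, if the minimizer plays anything else;
- $X_\sigma-\frac14$ at $\langle\sigma,\kappa_N(\sigma)\rangle$;
- $X_\sigma+\frac34$ at the other responses, by (4).

In each case $r+\gamma PV\ge V$. Hence some selector has value at least $W+\delta H/10=W+10\varepsilon$.

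Under optimal play afterwards, choosing the successor $s'$ at $s_0$ is worth $W+\beta(V^*(s')-W)$, and $\beta>0.99$. So $V^*(s_0)=W+5\beta\varepsilon$ in the safe case, and $V^*(s_0)\ge W+10\beta\varepsilon$ in the trapping case. This proves the first claim.

Call a first move *wrong* if it picks a selector in the safe case, or the exit in the trapping case. A wrong move loses more than $4\varepsilon$. On the other hand, an $\varepsilon$-equilibrium $(\mu,\nu)$ satisfies
$$
V^{\mu,\nu^*}\ge V^{\mu,\nu}-\varepsilon\ge V^{\mu^*,\nu}-2\varepsilon\ge V^*-2\varepsilon. \tag{8}
$$
So $\mu$ makes a wrong move with probability less than $1/2$. It therefore picks the exit with probability greater than $1/2$ exactly when $N$ is safe. $\square$

We still have to pass from samples to queries. One sample from a cell carries very little information, as measured by
$$
\chi=\frac{\alpha^2}{q(1-q)}\le\frac{2\cdot10^5\,\varepsilon^2}{H^3}.
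$$
The next lemma says that about $G/\chi$ samples are worth at most one query, however the learner spreads them out. Its proof is in Appendix A.

**Lemma 6.** *For every learner there is a query algorithm with the following property. On each input $N$, its output has the same distribution as the learner's output on $\mathcal G(N)$. If the learner takes $n$ samples on $\mathcal G(N)$, then*
$$
\mathbb E|Q\setminus N|\le\frac{2M^d+18\chi\,\mathbb E n}{G}.
$$
*Here the distribution and the expectations include the random choice of special cells.*

Lemmas 4, 5 and 6 together give our main result.

**Theorem 7.** *Let $H\ge1000$, $0<\varepsilon\le1$, $S\ge H$ and $\max\{A,B\}\ge H$. For every $\varepsilon$-correct learner, there is a zero-sum Markov game with these parameters on which its expected number of samples is at least*
$$
10^{-9}\cdot\frac{S(A+B)H^3}{\varepsilon^2}\cdot\min\big\{H^{0.003},\ \min\{A,B\}^{0.03}\big\}.
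$$

*Proof.* By exchanging the players and replacing $r$ with $1-r$, we may assume $A\ge B$. Let $d\ge0$ be the largest integer satisfying (6).

First take a learner that is $\varepsilon$-correct on the games $\mathcal G(N)$. By Lemmas 5 and 6, it yields a query algorithm that tells safe inputs from trapping ones with probability at least $2/3$. For the random set $N$ of Section 4.2, Lemmas 4 and 6 then give
$$
\frac{(600g)^d}3\le\frac{2M^d+18\chi\,\mathbb En}{2^dA}.
$$
So $18\chi\,\mathbb En\ge M^d(Ag^d/3-2)\ge M^dAg^d/4$, that is,
$$
\mathbb En\ge\frac{M^dAg^d}{72\chi}. \tag{9}
$$

Now form the disjoint union of $\lfloor S/(5M^d)\rfloor\ge S/(10M^d)$ independent random games of this kind, and add sinks until there are $S$ states. An $\varepsilon$-correct learner for the union gives one for any single component, by simulating the others. So (9) bounds the expected number of samples taken in each component, and the expected total is at least $SAg^d/(720\chi)$. Some realization of the union does at least as badly as this average.

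By the maximality of $d$, either $M^{d+1}>H/200$ or $2^{d+1}>B$. Hence $g^{d+1}\ge\min\{(H/200)^{0.003},B^{0.03}\}$, and so $g^d\ge\frac12\min\{H^{0.003},B^{0.03}\}$. Substituting $A\ge(A+B)/2$ and the bound on $\chi$ completes the proof. $\square$

Taking $S=A=B=H$ and $\varepsilon=1$, and letting $H$ grow, answers the question from the introduction.

**Corollary 8.** *No $\varepsilon$-correct learner has sample complexity $S(A+B)H^3\varepsilon^{-2}\cdot\mathrm{polylog}(S,A,B,H,1/\varepsilon)$. The same holds with $H^3$ replaced by $H^p$, for any $p<3.003$.*

## 5 Extensions

The construction also applies to three related learning problems.

### 5.1 A single initial state

Suppose that accuracy is required only from one given state, and that $\max\{A,B\}\ge S$. Merge the start states of all components into one state, from which the maximizer can pick the exit or any selector. There are enough actions to do this. The proof of Lemma 5 now separates the case in which every component is safe from the case in which one component is trapping. The proof of Theorem 7 uses nothing more, so the bound is unchanged.

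A simulator can generate trajectories. The bound therefore also holds for learners that only observe trajectories from the initial state, even if they control both players.

### 5.2 Coarse correlated equilibria

In general-sum games, the usual goal is an $\varepsilon$-coarse correlated equilibrium. This is a joint policy from which no player gains more than $\varepsilon$ by switching to an independent policy. The two inequalities in (8) that involve $\varepsilon$ use only the deviations to $\nu^*$ and $\mu^*$, so they hold for such joint policies too. Lemma 5 then applies to the marginal distribution of the maximizer's first move. Theorem 7 therefore holds for learning coarse correlated equilibria, already with two players.

### 5.3 Episodic games with one transition kernel

A discounted game can be turned into an undiscounted one by adding an absorbing state with reward zero, entered with probability $1-\gamma$ at every step. One sample from the new game can be generated from one sample of the old. Stopping after $L=\lceil H\ln(4H/\varepsilon)\rceil$ steps changes every payoff by at most $\varepsilon/4$. So solving the episodic game to accuracy $\varepsilon/2$ solves the discounted one to accuracy $\varepsilon$.

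It follows that episodic games of horizon $L$, with the same kernel at every step and $S,A,B\ge L$, require $\tilde\Omega(S(A+B)L^{3.003}/\varepsilon^2)$ samples.

## 6 Conclusion

We have shown that the rate $S(A+B)H^3/\varepsilon^2$ cannot be achieved in discounted zero-sum Markov games. Among learners whose cost is nearly linear in $S(A+B)/\varepsilon^2$, the best possible exponent of $H$ lies between $3.003$ and $4$. For MDPs and turn-based games it is $3$.

The exact exponent remains open. Any puzzle with more waste, relative to the range of its potentials, would raise our bound by the same nesting argument. In the other direction, an algorithm with exponent below $4$ would have to reuse its searches across different value estimates. Our bound is also limited to $\varepsilon\le1$, because the bonuses must fit inside rewards in $[0,1]$, and we do not know what happens at coarser accuracies.

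## A Omitted proofs

**Lemma 3.** *The set $N$ is always safe, and $N\cup\{\xi\}$ is trapping for every $\xi\in\Sigma$.*

*Proof.* At depth $0$, the empty set is safe with $\Phi=0$. The set containing the single entry is trapping with $\Psi=0$, because there is no other option for which (4) must be checked. Now let $d\ge1$, and write words as $e\tau$ with $e\in E$ and $\tau\in E^{d-1}$.

*Safety.* The pins have label $1$, so the block $(e,\lambda(e))$ never contains $\xi_y$ or $\xi_z$. By induction, the part of $N$ in this block is safe, with witnesses $\lambda_e$ and $\Phi_e$. Put
$$
\lambda_N(e\tau)=(\lambda(e),\lambda_e(\tau)),\qquad\Phi(e\tau)=6\phi(e)M^{d-1}+\Phi_e(\tau).
$$
Then $\Phi$ takes values in $[0,M^d-1]$, and the chosen entries avoid $N$. For two words with the same first letter, the inequality in (3) is the induction hypothesis. For $e\ne e'$, Lemma 1(a) gives
$$
\rho_d(e\tau,\lambda_N(e\tau),e'\tau')+\Phi(e'\tau')\le(6\phi(e)-1)M^{d-1}+\Phi_{e'}(\tau')\le6\phi(e)M^{d-1}\le\Phi(e\tau).
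$$

*Trapping.* Let $\xi$ lie in the block $(e^*,\lambda(e^*))$, and take $\kappa$, $T_1$ and $\psi$ from Lemma 1(b). For each $e\in T_1$, the part of $N\cup\{\xi\}$ in the block $p=(e,\kappa(e))$ consists of $N_p$ and one element of $\Sigma_p$. By induction it is trapping, with witnesses $T_e$, $\kappa_e$ and $\Psi_e$. Put
$$
T=\{e\tau:e\in T_1,\ \tau\in T_e\},\qquad \kappa_N(e\tau)=(\kappa(e),\kappa_e(\tau)),\qquad\Psi(e\tau)=\psi(e)M^{d-1}+\Psi_e(\tau).
$$
Then $\Psi$ takes values in $[0,M^d-1]$, and the chosen entries are blocked.

Let $e\tau\in T$ and $k\ne\kappa_N(e\tau)$. If $k_1=\kappa(e)$, the induction hypothesis supplies a word $e\tau'\in T$ satisfying (4). Otherwise take $e'$ from Lemma 1(b) and any $\tau'\in T_{e'}$. Then
$$
\rho_d(e\tau,k,e'\tau')+\Psi(e'\tau')\ge(\psi(e)+1)M^{d-1}\ge\Psi(e\tau)+1. \qquad\square
$$

**Lemma 6.** *For every learner there is a query algorithm whose output on each input $N$ is distributed as the learner's output on $\mathcal G(N)$, and which satisfies $\mathbb E|Q\setminus N|\le(2M^d+18\chi\,\mathbb En)/G$.*

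*Proof.* Only samples at selectors depend on $N$. Each belongs to one cell of one entry, and its outcome is a single bit saying whether the sink was reached. We give each entry its own simulator, with independent randomness, which queries that entry as rarely as possible.

*The simulator.* Fix an entry. A local history $h$ lists the cells sampled so far in this entry and their outcomes. Let $p_0(h)$ and $p_1(h)$ be the probabilities of those outcomes, given those cells, when the entry is unblocked and blocked respectively. Then
$$
\Lambda(h):=\frac{p_1(h)}{p_0(h)}=\frac1G\sum_{i=1}^GL_i(h),
$$
where $L_i(h)$ is the likelihood ratio of $\mathrm{Bernoulli}(q-\alpha)$ to $\mathrm{Bernoulli}(q)$ on the outcomes from cell $i$.

Let $m(h)$ be the minimum of $\Lambda$ over all prefixes of $h$, including the empty one, and let $p_*(h)=m(h)p_0(h)$. Then $0<p_*\le\min\{p_0,p_1\}$. Write $hio$ for $h$ followed by the outcome $o$ in cell $i$. Since $m$ never increases, $\sum_op_*(hio)\le p_*(h)$.

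Suppose that the learner asks for cell $i$ at history $h$. If the entry has not yet been queried, the simulator returns $o$ with probability $p_*(hio)/p_*(h)$, and queries the entry with the remaining probability. Once it knows the answer $b\in\{0,1\}$, from this step or an earlier one, it returns $o$ with probability proportional to $p_b(hio)-p_*(hio)$.

We claim that, given the requested cells, the history $h$ is produced without a query with probability $p_*(h)$, and with a query with probability $p_b(h)-p_*(h)$. This holds for the empty history. If it holds for $h$, then the total probability of reaching $h$ and answering the next request with knowledge of $b$ is
$$
p_b(h)-\sum_op_*(hio)=\sum_o\big(p_b(hio)-p_*(hio)\big).
$$
So it also holds for $hio$.

The simulated transcript therefore has exactly the right distribution. Moreover, given the whole transcript, an unblocked entry with final local history $h$ has been queried with probability $1-m(h)$.

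*The number of queries.* Fix an unblocked entry, and let $n'$ be the number of samples taken in it. We may assume $\mathbb En'<\infty$. A sample from cell $i$ multiplies $L_i$ by a factor that has conditional mean $1$, has conditional variance $\chi$, and is at most $2$.

Let $\tilde L_i$ be $L_i$ frozen at the first time it is at least $2$, so that $\tilde L_i\le4$. Let $F$ be the number of cells that are ever frozen, and let $Z=\sum_i(\tilde L_i-1)$. Each sample changes at most one of the martingales $\tilde L_i$, by an increment of conditional variance at most $4\chi$. Every frozen cell has $(\tilde L_i-1)^2\ge1$. Using Doob's $L^2$ inequality for $Z$, we get
$$
\mathbb EF\le4\chi\,\mathbb En',\qquad\mathbb E\sup Z^2\le16\chi\,\mathbb En',
$$
where the supremum is over the run.

Dropping the frozen cells from the sum that defines $\Lambda$ shows that $G\Lambda\ge G+Z-4F$ at all times. Hence $G(1-m(h))\le\sup|Z|+4F$, and
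$$
G\,\mathbb E[1-m(h)]\le4\sqrt{\chi\,\mathbb En'}+16\chi\,\mathbb En'\le2+18\chi\,\mathbb En'.
$$
Summing over the at most $M^d$ unblocked entries proves the lemma. $\square$
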